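# Unbiased estimators that improve on the MLE in the normal growth curve model with many groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the normal growth curve model with $n$ individuals, $q$ groups, $p$ time points and $k<p$ basis curves, the covariance matrix of the MLE exceeds its value for known $\Sigma$ by the factor $(n-q-1)/(n-q-p+k-1)$. This factor also enters the modified AIC of Enomoto, Sakurai and Fujikoshi [5]. We ask whether an unbiased estimator has to give up $q$ degrees of freedom in this way. For $n\ge p+q+6$, we prove that an unbiased, linearly equivariant estimator with a uniformly smaller covariance matrix than the MLE exists if and only if $q\ge3$. We then let $k$ be fixed, $q/n\to d>0$ and $p/n\to c<1-d$. We determine the asymptotic minimax variance of unbiased estimators of one group's curve, given a bound on the noncentrality matrix of the other groups. One explicit, exactly unbiased estimator attains it for all bounds simultaneously. For large $n$, this estimator has smaller invariant quadratic risk than the MLE for every group and every parameter value.

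*AMS 2020 subject classification:* primary 62H12; secondary 62C15, 62C20

*Key Words and Phrases:* Admissibility, Covariance adjustment, Growth curve model, Large-$(q,n)$ framework, Minimax variance, Unbiased estimation.

## 1 Introduction

We consider the model of Potthoff and Roy [11],
$$Y=A\Theta X+\mathcal E. \tag{1.1}$$
Here $A$ is a known $n\times q$ matrix of rank $q$, and $X$ is a known $k\times p$ matrix of rank $k$. The rows of $\mathcal E$ are independent $N_p(0,\Sigma)$, and $\Theta$ and $\Sigma>0$ are unknown. Put
$$m=p-k,\qquad \nu=n-q,\qquad \Psi=(X\Sigma^{-1}X')^{-1},\qquad \Xi=(A'A)^{1/2}\Theta=(\xi_1,\dots,\xi_q)'.$$
If $A$ indicates groups of sizes $n_1,\dots,n_q$, then $\xi_i/\sqrt{n_i}$ is the coefficient vector of the $i$th group's curve. We speak of groups throughout, although $A$ is arbitrary.

With $S=Y'\{I-A(A'A)^{-1}A'\}Y/\nu$, the MLE is
$$\hat\Theta=(A'A)^{-1}A'YS^{-1}X'(XS^{-1}X')^{-1}.$$
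It is unbiased. It is also *equivariant*, by which we mean that $\hat\Theta(YG)=\hat\Theta(Y)G_1$ whenever $G$ is nonsingular and $XG=G_1X$. As is well known (see Rao [12]),
$$\operatorname{Cov}(\hat\xi_i)=(1+\gamma_M)\Psi,\qquad \gamma_M=\frac{m}{\nu-m-1}. \tag{1.2}$$
Thus $\gamma_M$ is the cost of not knowing $\Sigma$.

Enomoto, Sakurai and Fujikoshi [5, 6] studied the selection of $X$ when $q$ is proportional to $n$. Their AIC and MAIC assess the maximum likelihood fit, and $1+\gamma_M$ is a factor in the bias term (2.15) of [5]. In their framework it matters that $\gamma_M$ involves $n-q$ rather than $n$. Each group mean carries its own unrestricted curve, so this loss looks unavoidable for an unbiased estimator. The purpose of this paper is to show that it can be reduced, and to find by how much.

Our assumptions are as follows.

A1 (Sample size): $m\ge1$ and $n\ge p+q+6$.

A2 (Asymptotic framework): $k$ is fixed, $n\to\infty$, $q/n\to d\in(0,1)$ and $p/n\to c\in[0,1-d)$.

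A2 covers fixed $p$, as in [5], and also the high-dimensional case suggested at the end of that paper.

First we prove under A1 that an unbiased equivariant estimator with a uniformly smaller covariance matrix than $\hat\Theta$ exists exactly when $q\ge3$ (Theorem 3.1). A single estimator then lowers the variance of every coefficient and every contrast.

Next we measure the possible gain. Define the noncentrality matrix of the groups other than $i$ by
$$\Delta_i=\frac1{q-1}\sum_{j\ne i}\Psi^{-1/2}\xi_j\xi_j'\Psi^{-1/2}.$$
For $\delta\ge0$, let $\gamma(\delta)$ be the positive root of
$$m=\frac{\nu\gamma}{1+\gamma}+\frac{q\gamma}{1+\delta+\gamma}. \tag{1.3}$$
It increases from $m/(n-m)$ to $m/(\nu-m)$. Functions of symmetric matrices are defined through their eigenvalues. Under A1 and A2 we construct an exactly unbiased estimator for which $\gamma_M$ is asymptotically replaced by $\gamma(\Delta_i)$ (Theorem 4.1). We show that this is asymptotically minimax among all unbiased estimators (Theorem 5.1). For bounded $\Delta_i$, the relative gain in variance is of order $1/n$ when $p$ is fixed, and of order one when $c>0$.

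The closest earlier results concern regression with random covariates. Baranchik [1] and Brown [3] improved on least squares by shrinking the coefficients of the covariates, and Spiess [13] showed that this can preserve unbiasedness. Tan [15] and Kariya, Konno and Strawderman [8] gave shrinkage estimators for (1.1). Shrinking $\hat\Theta$ itself introduces bias. Shrinking the covariate coefficients requires several covariates, favours particular values of $\Sigma$, and is not equivariant. Our improvement comes from the other groups and is available even for $m=1$. It is an instance of Brown's ancillarity paradox, in which the number of groups serves as the dimension.

The estimator of Section 4 combines two known ideas. One is the recovery of inter-block information (Yates [17]; for covariates with random blocks, see Booth et al. [2]). The other is leave-one-out adjustment (see Wu and Gagnon-Bartsch [16]). In our setting the group effects are fixed and arbitrary. That incidental parameters can make a consistent MLE inefficient goes back to Neyman and Scott [10].

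## 2 Preliminaries

We write $|\cdot|$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius norm, its inner product and the operator norm. Inequalities between symmetric matrices refer to the Loewner order.

Let $K$ be a $p\times m$ matrix of rank $m$ with $XK=0$. Put $Y_1=YX'(XX')^{-1}$ and $Y_2=YK$. Multiply both on the left by an orthogonal matrix whose first $q$ rows are $(A'A)^{-1/2}A'$. This gives the usual canonical form
$$Z=\Xi+U\beta+E,\qquad Z_0=U_0\beta+E_0, \tag{2.1}$$
with $q$ and $\nu$ rows, respectively. The rows of $U$ and $U_0$ are $N_m(0,\Sigma_2)$, those of $E$ and $E_0$ are $N_k(0,\Psi)$, and all are independent. The triple $(\Psi,\beta,\Sigma_2)$ is a free reparametrization of $\Sigma$. The rows of $Z,U,E$ are denoted by $z_i',u_i',e_i'$.

The transformations in the definition of equivariance become
$$(Y_1,Y_2)\mapsto(Y_1G_1+Y_2G_{21},\ Y_2G_2), \tag{2.2}$$
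where $G_1,G_2$ are nonsingular and $G_{21}$ is arbitrary.

Put $W=U_0'U_0$ and $\hat\beta=W^{-1}U_0'Z_0$. The MLE of $\Xi$ is $\hat\Xi=Z-U\hat\beta$. Let the columns of $O_0$ be an orthonormal basis of the orthogonal complement of the column space of $U_0$, chosen as a measurable function of that space. Put $N=O_0'Z_0$. Under (2.2), $N$ becomes $NG_1$. Normal regression theory gives the following lemma.

**Lemma 2.1.** *The data are equivalent to $(\hat\Xi,\hat\beta,N,U,U_0)$. The $\nu-m$ rows of $N$ are independent $N_k(0,\Psi)$, and are independent of the other four statistics. Given $(U,U_0)$, the matrix $(\hat\Xi',\hat\beta')'$ is normal with mean $(\Xi',\beta')'$, column covariance $\Psi$ and row covariance*
$$\begin{pmatrix}I_q+UW^{-1}U'&-UW^{-1}\\-W^{-1}U'&W^{-1}\end{pmatrix}. \tag{2.3}$$

Under A2 we write $M=O_*(x)$ if $\mathrm E\|M\|^j=O(x^j)$ for each fixed $j$. All order symbols are uniform in the parameters. By Hölder's inequality, $O_*$ terms may be multiplied.

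If $W\sim W_m(\nu,I)$ and $\nu-m\ge4$, then Proposition 10.4 of Halko, Martinsson and Tropp [7] gives
$$P\Big(\|W^{-1}\|^{1/2}\ge \frac{e\sqrt\nu}{\nu-m+1}\,t\Big)\le t^{-(\nu-m)},\qquad t\ge1 .$$
Hence $W^{-1}=O_*(n^{-1})$. Let $B\sim W_m(q-1,I)$ be independent of $W$. The usual bound for the norm of a Gaussian matrix gives $B=O_*(n)$. Define
$$Q=\Big(W+\frac{B}{1+\delta}\Big)^{-1},\qquad\gamma_n(\delta)=\mathrm E\operatorname{tr}Q .$$
Part (1) of the next lemma is a form of the equation of Marchenko and Pastur [9], with an error bound that remains useful for fixed $m$.

**Lemma 2.2.** *Suppose that* A1 *and* A2 *hold.*

1. *Uniformly in $\delta\ge0$, $\gamma_n(\delta)=\gamma(\delta)+O(m/n^2)$. For an independent $u\sim N_m(0,I)$, $\operatorname{Var}(u'Qu)=O(m/n^2)$.*
2. *We have*
$$\gamma_M-\gamma_n(\delta)\ge\frac{m(q-1)}{(\nu-m-1)(n-m-2)}\cdot\frac1{1+\delta}.$$
3. *If $0\le\Delta\le\Delta^*$, then $\gamma_n(\Delta)\le\gamma_n(\Delta^*)$. Also $\gamma_n((1-\varepsilon)\delta)\ge(1-\varepsilon)\gamma_n(\delta)$ for $0<\varepsilon<1$.*

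*Proof.* (1) Write $Q^{-1}=\sum_{j=1}^{n-1}a_jv_jv_j'$, where the $v_j$ are independent standard normal vectors and $a_j$ is $1$ or $(1+\delta)^{-1}$. Let $Q_j$ be the inverse of the sum without its $j$th term. Then $Q_j=O_*(n^{-1})$, and
$$0\le\operatorname{tr}Q_j-\operatorname{tr}Q\le v_j'Q_j^2v_j=O_*(m/n^2).$$
The Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}Q)=O(m^2/n^3)$. Therefore
$$\operatorname{Var}(u'Qu)=2\,\mathrm E\operatorname{tr}Q^2+\operatorname{Var}(\operatorname{tr}Q)=O(m/n^2).$$
In the same way, $s_j=v_j'Q_jv_j$ has mean $\gamma_n(\delta)+O(m/n^2)$ and variance $O(m/n^2)$.

The Sherman–Morrison formula gives $m=\sum_ja_js_j/(1+a_js_j)$. The first two derivatives of each summand in $s_j$ are bounded by 2. Taking expectations, we find that $\gamma_n(\delta)$ satisfies (1.3) up to an error $O(m/n)$. Both $\gamma_n$ and $\gamma$ lie in $[0,\gamma_M]$, where the right side of (1.3) has derivative at least $\nu/(1+\gamma_M)^2$. This proves (1).

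(2) The function $\lambda\mapsto\mathrm E\operatorname{tr}(W+\lambda B)^{-1}$ is convex. Its values at 0 and 1 are $\gamma_M$ and $m/(n-m-2)$, and it lies below the chord joining them.

(3) Let $(b_l,y_l)$ be orthonormal eigenpairs of $W^{-1/2}BW^{-1/2}$. Then
$$\operatorname{tr}Q=\sum_ly_l'W^{-1}y_l\Big(1-\frac{b_l}{1+\delta+b_l}\Big),$$
which is operator monotone in $\delta$. The last assertion follows from $W+B/\{1+(1-\varepsilon)\delta\}\le Q^{-1}/(1-\varepsilon)$. □

## 3 Inadmissibility of the MLE

The results of this section are exact. The covariance matrix of a matrix estimator means that of all its $qk$ entries.

**Theorem 3.1.** *Suppose that* A1 *holds.*

1. *If $q\ge3$, there is an unbiased equivariant estimator $\Xi^*$ such that $\operatorname{Cov}(\hat\Xi)-\operatorname{Cov}(\Xi^*)$ is positive definite for all $(\Theta,\Sigma)$.*
2. *If $q\le2$, an equivariant estimator whose mean squared error matrix is at most $\operatorname{Cov}(\hat\Xi)$ for all $(\Theta,\Sigma)$ equals $\hat\Xi$ almost surely.*
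3. *Without the requirement of equivariance, (1) and (2) hold with $q+m$ in place of $q$.*

We prepare two lemmas. The first multiplies a James–Stein term by an ancillary weight of mean zero. Residual noise is added so that the mean of the James–Stein term does not depend on the ancillary statistic. The product is then an exactly unbiased estimator of zero.

**Lemma 3.1.** *Let $C$ be an integrable random positive definite $3\times3$ matrix with known distribution. Given $C$, let $R$ be a normal $3\times k$ matrix with mean $\mu$, row covariance $C$ and column covariance $\Psi$. Let $N$ be independent of $(C,R)$ and have at least $k+6$ independent $N_k(0,\Psi)$ rows. Let $s\le3$. Suppose that $1$ and the $C_{ia}$ $(i\le s,\ i\le a\le3)$ are linearly independent as random variables on the event $\{C\le2I\}$.*

*Then there is a statistic $h$ with $h(RG_1,C,NG_1)=h(R,C,N)G_1$ such that, for all $(\mu,\Psi)$,*
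$$\mathrm Eh=0,\qquad\operatorname{Var}\langle L,R-h\rangle<\operatorname{Var}\langle L,R\rangle$$
*for every $L\ne0$ whose rows after the $s$th vanish.*

*Proof.* The Gram matrix of the stated variables on $\{C\le2I\}$ is nonsingular. Hence there is a bounded $3\times3$ matrix function $w(C)$, vanishing off this event, such that
$$\mathrm Ew=0,\qquad \mathrm E[C_{ia}w_{jb}]=\delta_{ij}\delta_{ab}+\delta_{ib}\delta_{aj}-\delta_{ia}\delta_{jb}\quad(i\le s). \tag{3.1}$$
Here $\delta_{ij}$ is Kronecker's delta. These conditions are consistent because the right side is symmetric in $(i,a)$.

From disjoint rows of $N$, form a $3\times k$ matrix $N_1$, a vector $v\sim N_k(0,\Psi)$ and a matrix $V\sim W_k(k+2,\Psi)$. On $\{C\le2I\}$ define
$$R_*=R+(2I-C)^{1/2}N_1,\qquad t=\operatorname{tr}R_*V^{-1}R_*',\qquad g=\frac{R_*V^{-1}}t,\qquad h=\varepsilon\,w\,g\,vv' .$$
Put $h=0$ elsewhere. The constant $\varepsilon>0$ is chosen below. The equivariance of $h$ is immediate, so we may take $\Psi=I$.

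Given any $C\le2I$, the entries of $R_*-\mu$ are independent $N(0,2)$. Below, expectations of functions of $R_*$ refer to this distribution. Since it is free of $C$ and $\mathrm Ew=0$, we have $\mathrm Eh=0$.

Let $\chi=\|V\|\|V^{-1}\|$ and $\kappa=\mathrm E\chi$. The variable $\operatorname{tr}V\operatorname{tr}V^{-1}\ge\chi$ is independent of $\operatorname{tr}V$, and $\mathrm E\operatorname{tr}V^{-1}<\infty$. Hence $\kappa<\infty$. Also $\zeta=\mathrm E|R_*|^{-2}<\infty$, because $3k\ge3$. From $|g|^2\le\chi|R_*|^{-2}$ we obtain
$$\mathrm E\langle L,h\rangle^2\le\varepsilon^2(k+2)\,\kappa\,\zeta\,|L|^2\,\mathrm E|w|^2. \tag{3.2}$$

Given $C\le 2I$, the cross covariance of $R$ and $R_*$ is $C\otimes I$. The derivatives of $g$ are bounded by a multiple of $\chi|R_*|^{-2}$. Stein's identity [14] therefore gives
$$\mathrm E[\langle L,R-\mu\rangle\langle L,h\rangle]=\varepsilon\sum_{i,j,a,b}\mathrm E[C_{ia}w_{jb}]\ \mathrm E\sum_{\alpha,\alpha'}L_{i\alpha}L_{j\alpha'}\frac{\partial g_{b\alpha'}}{\partial (R_*)_{a\alpha}} .$$
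Put $M=LV^{-1}R_*'$ and $\tau=\operatorname{tr}LV^{-1}L'$. The inner sum is
$$\frac{\delta_{ab}(LV^{-1}L')_{ij}}t-\frac{2M_{ia}M_{jb}}{t^2}.$$
By (3.1), the covariance equals
$$\varepsilon\,\mathrm E\Big[\frac{3\tau}t-\frac{2}{t^2}\big\{|M|^2+\operatorname{tr}M^2-(\operatorname{tr}M)^2\big\}\Big]. \tag{3.3}$$

Let $x$ and $-y$ be the sums of the positive and of the negative eigenvalues of $(M+M')/2$. The expression in braces is at most
$$2(x^2+y^2)-(x-y)^2=(x+y)^2.$$
Further, $x+y$ is at most the trace norm of $M=(LV^{-1/2})(R_*V^{-1/2})'$, which is at most $\sqrt{\tau t}$. Thus (3.3) is at least
$$\varepsilon\,\mathrm E[\tau/t]\ge\varepsilon|L|^2\zeta\,\mathrm E\chi^{-1}\ge\varepsilon|L|^2\zeta/\kappa .$$
Take $\varepsilon=\{(k+2)\kappa^2\mathrm E|w|^2\}^{-1}$, which is a known constant. By (3.2), the variance is reduced by at least $\varepsilon|L|^2\zeta/\kappa>0$. □

The second lemma is proved by Blyth's method, in the manner of Brown and Hwang [4].

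**Lemma 3.2.** *Let $\omega$ have a distribution free of $\mu\in\mathbb R^r$, where $r\le2$. Given $\omega$, let $x\sim N_r(\mu,C(\omega))$, with $C>0$ and $\mathrm E\|C\|^2<\infty$. If a statistic $h(x,\omega)$ satisfies $\mathrm E_\mu(x_1+h-\mu_1)^2\le\mathrm E_\mu(x_1-\mu_1)^2$ for all $\mu$, then $h=0$ almost surely.*

*Proof.* The hypothesis says that $\mathrm E_\mu h^2\le-2\mathrm E_\mu[(x_1-\mu_1)h]$. In particular, $\mathrm E_\mu h^2$ is bounded.

For $a>1$, let $f(\mu)=1$ on the unit ball and $f(\mu)=(1-\log|\mu|/\log a)_+$ outside it. Put $J=\int f^2\,\mathrm E_\mu h^2\,d\mu$. The conditional density $\varphi$ of $x$ satisfies $(x-\mu)\varphi=C\nabla_\mu\varphi$. Integration by parts in $\mu$ gives
$$J\le4\int f\,\mathrm E_\mu[h\,(C\nabla f)_1]\,d\mu\le4\Big(J\,\mathrm E\|C\|^2\int|\nabla f|^2d\mu\Big)^{1/2}.$$
Since $r\le2$, the last integral tends to zero as $a\to\infty$. Hence $\mathrm E_\mu h^2=0$ for almost every $\mu$ in the unit ball. The distributions are mutually absolutely continuous, so the lemma follows. □

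*Proof of Theorem 3.1.* (1) Let $\mathcal I$ be a set of three groups, and let a subscript $\mathcal I$ select the corresponding rows. Put $R=\hat\Xi_{\mathcal I}$ and $C=I+U_{\mathcal I}W^{-1}U_{\mathcal I}'$. The distribution of $C$ is free of the parameters.

Suppose that an affine function of $C$ vanishes almost surely on $\{C\le2I\}$. By continuity it vanishes at $I+yy'$ for all small $y\in\mathbb R^3$, so it is identically zero. Also $\nu-m\ge k+6$ by A1. Thus Lemma 3.1 applies with $s=3$. Let $h^{\mathcal I}$ be the resulting statistic, extended by zero rows to a $q\times k$ matrix.

For $j\notin\mathcal I$, changing the sign of $(u_j,e_j)$ changes the sign of $\hat\xi_j-\xi_j$ and leaves $h^{\mathcal I}$ fixed. These two quantities are therefore uncorrelated. Hence, for every $q\times k$ matrix $L$,
$$\operatorname{Var}\langle L,\hat\Xi-h^{\mathcal I}\rangle\le\operatorname{Var}\langle L,\hat\Xi\rangle,$$
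with strict inequality if $L_{\mathcal I}\ne0$. By convexity, the average of $\hat\Xi-h^{\mathcal I}$ over all $\mathcal I$ has the required properties.

(2) Take $G_1=I$, $G_2=I$ and $G_{21}=-\hat\beta$ in (2.2). This shows that an equivariant estimator is a function of $(\hat\Xi,N,U,U_0)$. Fix $\Psi=I$ and $\Sigma_2=I$, and let all columns of $\Xi$ but one vanish. Apply Lemma 3.2 to each entry of that column, with $x$ the corresponding column of $\hat\Xi$ and $\omega$ the rest of these statistics. The moment condition holds because $\nu-m>3$.

(3) If $q+m=2$, the same argument applies to any estimator, with $x$ a column of $(\hat\Xi',\hat\beta')'$ and the other columns of $\Xi$ and $\beta$ set to zero.

It remains to treat $q\le2$ and $q+m\ge3$. Put $T=W+U'U$ and $\Gamma=UT^{-1/2}$. The matrix $(U',U_0')'T^{-1/2}$ is uniform on the Stiefel manifold and independent of $T$. So $\Gamma$ has a known distribution whose support contains a neighbourhood of 0.

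Given $(T,\Gamma)$, the row covariance of $(\hat\Xi',\hat\beta'T^{1/2})'$ is (2.3) with $\Gamma$ and $I-\Gamma'\Gamma$ in place of $U$ and $W$. Near $\Gamma=0$ its first $q$ rows are
$$\big(I+\Gamma\Gamma'+O(|\Gamma|^4),\ \ -\Gamma+O(|\Gamma|^3)\big).$$
Comparing linear and then quadratic terms shows that their distinct entries satisfy no affine relation. Apply Lemma 3.1, conditionally on $T$ and with $s=q$, to the first three rows of $(\hat\Xi',\hat\beta'T^{1/2})'$. Averaging over $T$ completes the proof. □

Suppose that an equivariant estimator also commutes with all translations of $\Theta$. Then it differs from $\hat\Xi$ by a function of $(N,U,U_0)$, which is uncorrelated with $\hat\Xi$. The MLE is therefore best in this smaller class, and the translations must be given up to obtain Theorem 3.1(1).

## 4 Modification of the MLE

The construction in Section 3 locates the threshold, but is not designed to make the gain large. We now give an estimator intended for large $q$.

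Fix $i$ and put $r=q-1$. In this section, $Z,U,E,\Xi$ denote the matrices in (2.1) *with row $i$ deleted*. Since $U$ is pure noise, $\Xi$ acts as an additional error in the regression of $Z$ on $U$. We estimate the size of this error and combine the two regressions in (2.1) accordingly.

Put
$$B=U'U,\qquad R=Z-U\hat\beta,\qquad\hat\Psi=N'N/(\nu-m).$$
Choose $H=(h_1,\dots,h_k)$ such that $H'\hat\Psi H=I$ and $H'R'RH/r=\operatorname{diag}(l_1,\dots,l_k)$. Define
$$\hat\delta_\alpha=(l_\alpha-1-\gamma_M)_+,\qquad\hat\lambda_\alpha=(1+\hat\delta_\alpha)^{-1},$$
and define $\tilde\beta$ by
$$\tilde\beta h_\alpha=(W+\hat\lambda_\alpha B)^{-1}(U_0'Z_0+\hat\lambda_\alpha U'Z)h_\alpha,\qquad\alpha=1,\dots,k.$$
The modified estimator is
$$\tilde\xi_i=z_i-\tilde\beta'u_i. \tag{4.1}$$
Equivalently, $D=\tilde\beta-\hat\beta$ is the unique solution of
$$WD+BD\hat\Lambda=U'R\hat\Lambda,\qquad\hat\Lambda=H\operatorname{diag}(\hat\lambda_\alpha)H^{-1}. \tag{4.2}$$
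In particular, (4.1) does not depend on the choice of $H$.

**Theorem 4.1.** *Suppose that* A1 *holds and $q\ge2$. Then $\tilde\xi_i$ is equivariant and exactly unbiased. If* A2 *also holds, the following are true uniformly in $i$, $\Theta$ and $\Sigma$.*

1. $\Psi^{-1/2}\operatorname{Cov}(\tilde\xi_i)\Psi^{-1/2}=I+\gamma(\Delta_i)+O(mn^{-3/2})$.
2. *For all sufficiently large $n$,*
$$\mathrm E(\tilde\xi_i-\xi_i)'\Psi^{-1}(\tilde\xi_i-\xi_i)<\mathrm E(\hat\xi_i-\xi_i)'\Psi^{-1}(\hat\xi_i-\xi_i).$$
3. *The pivot $\sum_\alpha\{h_\alpha'(\tilde\xi_i-\xi_i)\}^2/\{1+\gamma(\hat\delta_\alpha)\}$ converges in distribution to $\chi^2_k$.*

*Proof.* Equivariance follows by substituting (2.2) in (4.2). We may therefore assume that $\Psi=I$, $\Sigma_2=I$, $\beta=0$ and $\Delta_i=\operatorname{diag}(\delta_\alpha)$.

Since $\hat\lambda_\alpha l_\alpha\le1+\gamma_M$, we have $|Dh_\alpha|^2\le r(1+\gamma_M)\|W^{-1}\|$. Also $\|H^{-1}\|^2=\|\hat\Psi\|$, so $\tilde\beta$ is square integrable. Now $\tilde\xi_i-\xi_i=e_i-\tilde\beta'u_i$, and $(e_i,u_i)$ is independent of the other rows. Given those rows,
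$$\tilde\xi_i-\xi_i\sim N_k(0,I+\tilde\beta'\tilde\beta). \tag{4.3}$$
This proves unbiasedness. For the remaining assertions put
$$\Lambda=(I+\Delta_i)^{-1}=\operatorname{diag}(\lambda_\alpha),\qquad\rho=\|\Lambda\|^{1/2},\qquad\sigma=(m/n)^{1/2}.$$
We keep track of powers of $\rho$, because the gain in (2) tends to zero with $\rho$.

*Step 1: known weights.* Let $D^\circ$ solve (4.2) with $\Lambda$ in place of $\hat\Lambda$, and put $\beta^\circ=\hat\beta+D^\circ$. Its columns are
$$\beta^\circ_\alpha=Q_\alpha(W\hat\beta_\alpha+\lambda_\alpha U'Z_\alpha),\qquad Q_\alpha=(W+\lambda_\alpha B)^{-1}.$$
Given $(Z,U,W)$, the $\hat\beta_\alpha$ are independent $N_m(0,W^{-1})$. By orthogonal invariance, $\mathrm E[UQ_\alpha Q_{\alpha'}U']$ is a multiple of $I_r$. Finally, $Z$ is independent of $(U,W)$, and $\mathrm EZ'Z=r\Lambda^{-1}$.

It follows that $\mathrm E\beta^{\circ\prime}\beta^\circ$ is diagonal, with entries $\mathrm E\operatorname{tr}Q_\alpha^2(W+\lambda_\alpha B)$. That is,
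$$\mathrm E\beta^{\circ\prime}\beta^\circ=\gamma_n(\Delta_i). \tag{4.4}$$

*Step 2: estimation of the weights.* Each diagonal entry of $W^{-1}$ is distributed as $1/\chi^2_{\nu-m+1}$, so $\operatorname{tr}W^{-1}=\gamma_M+O_*(mn^{-3/2})$. Conditioning on $W$ gives
$$\hat\beta=O_*(\sigma),\qquad \hat\beta'\hat\beta=\gamma_MI+O_*(n^{-1/2}).$$
Given $\hat\beta$, the rows of $F=R-\Xi$ are independent $N_k(0,I+\hat\beta'\hat\beta)$. Moreover $\|\Xi\Lambda^{1/2}\|^2\le r$. Put $\check\Phi=R'R/r-\gamma_M\hat\Psi$. Expanding $R'R=(\Xi+F)'(\Xi+F)$, we obtain
$$\eta:=\max\{\|\hat\Psi-I\|,\ \|\Lambda^{1/2}\check\Phi\Lambda^{1/2}-I\|\}=O_*(n^{-1/2}).$$

Define $\hat\Phi$ by $H'\hat\Phi H=\operatorname{diag}(1+\hat\delta_\alpha)$, so that $\hat\Lambda=\hat\Phi^{-1}\hat\Psi$. We always have $0\le\hat\Phi-\check\Phi\le(1+\gamma_M)\hat\Psi$. If $\eta\le1$, then $\check\Phi\ge(1-\eta)(1+\eta)^{-1}\hat\Psi$, and so $\hat\Phi-\check\Phi\le2\eta I$. In all cases,
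$$\|\hat\Phi-\check\Phi\|\le2(1+\gamma_M)\eta. \tag{4.5}$$
Thus $P=\Lambda^{1/2}\hat\Phi\Lambda^{1/2}=I+O_*(n^{-1/2})$. Also $P^{-1}=O_*(1)$, because
$$\Lambda^{-1}\le\Big(1+\frac{2|F|^2}r\Big)I+\frac{2R'R}r\le\Big\{\Big(1+\frac{2|F|^2}r\Big)\|\hat\Psi^{-1}\|+2(1+\gamma_M)\Big\}\hat\Phi .$$
Since $\Lambda^{-1/2}\hat\Lambda=P^{-1}\Lambda^{1/2}\hat\Psi$, we conclude that
$$\Lambda^{-1/2}(\hat\Lambda-\Lambda)=O_*(\rho n^{-1/2}),\qquad\hat\Lambda=O_*(\rho^2). \tag{4.6}$$

Let a superscript minus indicate that $\hat\beta$ is replaced by $-\hat\beta$, with $(Z,U,W,\hat\Psi)$ fixed. This replacement preserves the joint distribution. As $U$ is independent of $(Z,\hat\beta)$ and $Z\Lambda^{1/2}=O_*(\sqrt n)$, we have
$$U'Z\Lambda^{1/2}=O_*(n\sigma),\qquad\hat\beta'U'Z\Lambda^{1/2}=O_*(\sqrt n). \tag{4.7}$$
Now $\check\Phi-\check\Phi^-=-2(Z'U\hat\beta+\hat\beta'U'Z)/r$. By (4.5) and (4.7), $P-P^-=O_*(\rho n^{-1/2})$. Hence
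$$\Lambda^{-1/2}(\hat\Lambda-\hat\Lambda^-)=O_*(\rho^2n^{-1/2}). \tag{4.8}$$

*Step 3: comparison with known weights.* Multiplication by $H$ shows that the inverse of the map $M\mapsto WM+BM\hat\Lambda$ has norm at most $\|W^{-1}\|\|H\|\|H^{-1}\|=O_*(n^{-1})$. By (4.7), $D^\circ=O_*(\sigma\rho)$. Subtracting the equations for $D$ and $D^\circ$ gives
$$W(D-D^\circ)+B(D-D^\circ)\hat\Lambda=(U'Z-B\beta^\circ)(\hat\Lambda-\Lambda).$$
By (4.6) and (4.7), $D-D^\circ=O_*(\sigma\rho n^{-1/2})$. Substituting this in the second term on the left yields
$$D-D^\circ=W^{-1}U'Z(\hat\Lambda-\Lambda)+O_*(\sigma\rho^2n^{-1/2}).$$
By symmetry and (4.8),
$$\mathrm E[\hat\beta'W^{-1}U'Z(\hat\Lambda-\Lambda)]=\tfrac12\mathrm E[\hat\beta'W^{-1}U'Z(\hat\Lambda-\hat\Lambda^-)]=O(\sigma^2\rho^2n^{-1/2}).$$
Thus $\mathrm E\hat\beta'(D-D^\circ)$ is of this order, and so is $\mathrm E(D'D-D^{\circ\prime}D^\circ)$. From (4.4) we get
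$$\mathrm E\tilde\beta'\tilde\beta=\gamma_n(\Delta_i)+O(\rho^2mn^{-3/2}). \tag{4.9}$$

Assertion (1) follows from (4.3), (4.9) and Lemma 2.2(1). By Lemma 2.2(2), $k\gamma_M-\operatorname{tr}\gamma_n(\Delta_i)$ is at least a positive constant times $\rho^2m/n$. For large $n$ this exceeds the trace of the remainder in (4.9), whatever the parameters. This proves (2).

*Step 4: the pivot.* The distribution of $\beta^\circ$ depends on $\Xi$ only through $\Xi'\Xi$. Taking the columns of $\Xi$ proportional to discrete cosine vectors, we may assume that $\Xi_{j\alpha}^2\le2\delta_\alpha$.

Omit one of the $n-1$ rows, with covariate vector $u$, and mark the resulting quantities by a bar. The Sherman–Morrison formula gives $\beta^\circ_\alpha-\bar\beta^\circ_\alpha=x_\alpha\bar Q_\alpha u$. Here $|x_\alpha|$ is at most the absolute weighted prediction residual of the omitted row, which is $O_*(1)$. Since $u$ is independent of the barred quantities, $\beta^{\circ\prime}\beta^\circ$ changes by $O_*(n^{-1})$. By the Efron–Stein inequality its entries have variance $O(n^{-1})$. With Step 3, this gives $\tilde\beta'\tilde\beta-\gamma(\Delta_i)\to0$ in probability, uniformly.

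The pivot is the quadratic form of $\tilde\xi_i-\xi_i$ in the inverse of $\hat\Psi^{1/2}\{I+\gamma(\hat\Delta)\}\hat\Psi^{1/2}$, where
$$(I+\hat\Delta)^{-1}=\hat\Psi^{1/2}\hat\Lambda\hat\Psi^{-1/2}=\Lambda+O_*(n^{-1/2}).$$
As a function of $(1+\delta)^{-1}$, $\gamma_n$ has Lipschitz constant at most $m\,\mathrm E[\|W^{-1}\|^2\|B\|]=O(1)$. The same constant applies to symmetric matrices in the Frobenius norm. By Lemma 2.2(1), $\gamma(\hat\Delta)-\gamma(\Delta_i)\to0$ in probability, uniformly. Assertion (3) now follows from (4.3). □

Part (3) gives confidence ellipsoids with asymptotically correct coverage for each fixed group, however much that group differs from the others.

## 5 Minimaxity of the modified estimator

For a unit vector $\ell\in\mathbb R^k$, a $k\times k$ matrix $\Delta\ge0$ and an unbiased estimator $\xi^*$ of $\xi_i$, put
$$\mathcal V(\xi^*)=\sup_{(\Theta,\Sigma):\ \Delta_i\le\Delta}\operatorname{Var}(\ell'\Psi^{-1/2}\xi^*).$$
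The estimator need not be equivariant, and it may depend on $\ell$ and $\Delta$.

**Theorem 5.1.** *Suppose that* A1 *and* A2 *hold. Then, uniformly in $\ell$ and $\Delta$,*
$$\inf_{\xi^*\ \mathrm{unbiased}}\mathcal V(\xi^*)=1+\ell'\gamma(\Delta)\ell+O(mn^{-3/2}\log n),$$
*and $\mathcal V(\tilde\xi_i)$ has the same expansion.*

The remainder is negligible compared with $\ell'\gamma(\Delta)\ell\ge m/n$, even when $p$ is fixed.

*Proof.* The upper bound for $\mathcal V(\tilde\xi_i)$ follows from Theorem 4.1(1) and Lemma 2.2(1), (3).

For the lower bound we use the Cramér–Rao argument after averaging over the nuisance parameters. We may assume that $\mathcal V(\xi^*)<\infty$. Fix $\Psi=I$, $\Sigma_2=I$ and $\xi_i=0$, and rotate so that $\Delta=\operatorname{diag}(\delta_\alpha)$. The score for $\xi_i$ is $e_i=z_i-\beta'u_i$. Differentiating the unbiasedness condition therefore gives
$$\mathrm E[(\ell'\xi^*)e_i]=\ell \tag{5.1}$$
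whenever $\Delta_i\le\Delta$.

Put $\varepsilon=n^{-1/2}\log n$. Give the $\xi_j$, $j\ne i$, independent $N_k(0,(1-\varepsilon)\Delta)$ priors. Give the entries of $\beta$ independent $N(0,\tau)$ priors. From now on expectations include the prior. Let $\mathcal A=\{\Delta_i\le\Delta\}$. The Gaussian tail bound for the largest singular value of a $(q-1)\times k$ normal matrix gives $P(\mathcal A^c)=O(n^{-4})$.

Define
$$\hat e=\mathrm E[e_i\mid Y],\qquad\bar e=\mathrm E[e_i\mid Y,1_{\mathcal A}].$$
By (5.1), $\mathrm E[1_{\mathcal A}(\ell'\xi^*)\bar e]=P(\mathcal A)\ell$. For every $v\in\mathbb R^k$, the Cauchy–Schwarz inequality gives
$$\mathcal V(\xi^*)\,\mathrm E(v'\bar e)^2\ge P(\mathcal A)(v'\ell)^2. \tag{5.2}$$

We first replace $\bar e$ by $\hat e$. For a unit vector $v$, put
$$x=v'(e_i-\hat e),\qquad \pi=P(\mathcal A^c\mid Y),\qquad b=\mathrm E[x1_{\mathcal A^c}\mid Y]=-\mathrm E[x1_{\mathcal A}\mid Y].$$
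Hölder's inequality gives $|b|\le\mathrm E[x^4\mid Y]^{1/4}\min(\pi,1-\pi)^{3/4}$. Also $\mathrm Ex^4\le48$. With $0/0=0$, it follows that
$$\mathrm E(v'\bar e)^2-\mathrm E(v'\hat e)^2=\mathrm E\frac{b^2}{\pi(1-\pi)}\le2\{\mathrm Ex^4\,P(\mathcal A^c)\}^{1/2}=O(n^{-2}), \tag{5.3}$$
uniformly in $\tau$.

Next we compute $\mathrm E\hat e\hat e'$. Given the covariates, the $k$ columns are independent normal linear models. Given all rows except the $i$th, the posterior covariance of the $\alpha$th column of $\beta$ is
$$Q_{\alpha,\tau}=\Big(\tau^{-1}I+W+\frac{B}{1+(1-\varepsilon)\delta_\alpha}\Big)^{-1}.$$
So $z_{i\alpha}$ has conditional variance $1+u_i'Q_{\alpha,\tau}u_i$, and conditional covariance 1 with $e_{i\alpha}$. Therefore $\mathrm E\hat e\hat e'$ is diagonal, with entries $\mathrm E(1+u_i'Q_{\alpha,\tau}u_i)^{-1}$. By dominated convergence, Taylor's formula and Lemma 2.2(1),
$$\lim_{\tau\to\infty}\mathrm E\hat e\hat e'=\{I+\gamma_n((1-\varepsilon)\Delta)\}^{-1}+O(m/n^2).$$

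Take $v=\{I+\gamma_n((1-\varepsilon)\Delta)\}\ell$ in (5.2), use (5.3), and let $\tau\to\infty$. We obtain
$$\mathcal V(\xi^*)\ge1+\ell'\gamma_n((1-\varepsilon)\Delta)\ell-O(m/n^2).$$
Lemma 2.2(1) and (3) complete the proof. □

## 6 Numerical illustration

Table 1 gives the limit of $\operatorname{Cov}(\tilde\xi_i)$, as a multiple of $\Psi$, when $\Delta_i=\delta I$. The entries are calculated from (1.3) and are not simulation results. The last column is the corresponding limit $(1-d)/(1-d-c)$ for the MLE.

Table 1. Limiting variance factors

| $c$ | $d$ | $\delta=0$ | $\delta=1$ | $\delta=5$ | $\delta=20$ | MLE |
|---|---|---|---|---|---|---|
| 0.2 | 0.20 | 1.25 | 1.28 | 1.31 | 1.33 | 1.33 |
| 0.2 | 0.50 | 1.25 | 1.34 | 1.48 | 1.59 | 1.67 |
| 0.4 | 0.50 | 1.67 | 1.93 | 2.50 | 3.33 | 5.00 |
| 0.2 | 0.75 | 1.25 | 1.41 | 1.80 | 2.50 | 5.00 |

For example, with two individuals per group and $p/n\to0.4$, the variance is halved at $\delta=5$. For fixed $d$ and $\delta$, the factor of the MLE diverges as $c\uparrow1-d$, while that of $\tilde\xi_i$ stays bounded.

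When $p$ is fixed, both factors tend to 1. The ratio of the two costs of not knowing $\Sigma$ is then
$$\frac{\gamma(\delta)}{\gamma_M}\to\frac{1-d}{1-d+d/(1+\delta)} .$$
In this sense each group returns the fraction $1/(1+\delta)$ of the degree of freedom that the MLE spends on it.

## 7 Concluding remarks

The group means in the growth curve model contain information on the covariance adjustment which the MLE does not use. Under A1, three groups are necessary and sufficient for an unbiased equivariant improvement. Under A1 and A2, equation (1.3) gives the largest asymptotic improvement in the minimax sense, and the estimator (4.1) attains it.

The matrix $\Delta_i$ measures the other curves from the origin. To measure them from their weighted mean, one can rotate the $q-1$ other rows and delete the row that represents this mean. The proof of Theorem 4.1 then applies with $r=q-2$.

The two domination results concern different estimators. That of Section 3 dominates in the Loewner order for every sample size satisfying A1. For (4.1), domination is proved only for large $n$ and for the invariant quadratic risk of each group. All results assume normality and a given $X$ that contains the true curves. Nonnormal errors, the range $c+d\ge1$, and the effect of first selecting the degree by AIC or MAIC are not treated here.
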